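# Skipping Rule Instances in Datalog Materialisation: Polynomial Savings or Clique-Hardness

Claude

*Autonomous unpublished manuscript*

## Abstract

If the rules of a datalog program have up to $k$ variables, seminaïve evaluation can consider $\Theta(n^k)$ rule instances on $n$ constants. Custom algorithms do better on a few particular programs. We study all negation-free programs with at most $k$ variables per rule and predicates of arity below $k$, where input facts may use any predicate. We give a decidable condition, the existence of *detours*, that divides these programs into two classes. If it holds, one general combinatorial algorithm computes the materialisation, and maintains it under insertions, in expected total time $O(n^{k-\varepsilon})$, where $\varepsilon>0$ depends on the program. If it fails, $k$-clique detection reduces to materialisation, so no such algorithm exists under the combinatorial $k$-clique hypothesis. For $k=3$, we show that programs with detours can even be handled in deterministic time near-linear in the size of the materialisation.

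## 1 Introduction

Datalog (Abiteboul, Hull, and Vianu 1995) is a standard language for recursive rules, with applications ranging from ontology reasoning to program analysis. Many systems answer queries from the *materialisation*, the set of all facts that follow from a program and its input, which they keep current as facts arrive.

The usual method is *seminaïve evaluation*, which visits every applicable rule instance once. On $n$ constants, a rule with $k$ variables can have $n^k$ such instances, most of which derive nothing new. Hu, Motik, and Horrocks (2019) observed that this work is sometimes unnecessary: connected components give the symmetric–transitive closure in quadratic rather than cubic time. They built a framework that accepts such custom algorithms as *modules*, and noted that they knew no general way to avoid redundant derivations. This raises two questions. Which programs admit a polynomially faster module, and must each module be designed by hand?

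Partial answers are known. Decomposition methods (Zhang et al. 2023; Zhao et al. 2024) speed up a rule according to its shape, but shape cannot explain why adding symmetry makes transitivity easier. Chatterjee, Choudhary, and Pavlogiannis (2018) gave a fast algorithm for bidirected Dyck reachability. Koutris and Deep (2023) proved a dichotomy for context-free reachability, whose easy cases are the grammars that generate no word of length two or more. Bringmann, Fischer, and Künnemann (2019) classified when exhaustive search can be beaten for a class of first-order graph properties. Carmeli, Lutz, and Przybyłko (2026) studied linear-time query evaluation on data that already satisfies given rules. However, none of these results classifies recursive programs with arbitrary rule shapes.

In this paper we give such a classification for negation-free programs with at most $k$ variables per rule and predicates of arity below $k$. As in the modular setting, input facts may use any predicate. Each rule with $k$ variables suggests an obvious reduction from $k$-clique, and we call a counterexample to that reduction a *detour*. We prove three results.

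- Whether all rules with $k$ variables have detours is decidable, in polynomial time for fixed $k$. If one has none, $k$-clique reduces to materialisation.
- If all have detours, the materialisation can be computed and maintained under insertions in expected total time $O(n^{k-\varepsilon})$, for some $\varepsilon>0$ depending on the program. The algorithm uses random sampling to decide which rule instances to skip, and its output is always correct.
- If moreover $k=3$, deterministic time $O(|I|\log^2|I|)$ suffices, where $I$ is the materialisation. The only custom computation needed is that of connected components.

Thus, under the combinatorial $k$-clique hypothesis, whenever any combinatorial algorithm lowers the exponent $k$ for a program, our general algorithm does too. The restriction to combinatorial algorithms matters: algebraic methods beat exhaustive search for cliques (Nešetřil and Poljak 1985) and even for hypercliques (Alman et al. 2026; Fischer 2026). Our algorithms and reductions themselves use no hypothesis.

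Our sampling step extends the embedding method of Abboud, Safier, and Wallheimer (2025) for detecting triangles in graphs that exclude a fixed pattern; see also Girão et al. (2023). That method needs patterns of a special form, whereas a detour is an arbitrary graph. Our main step, Theorem 3, shows that the detours of a program can always be combined into detours of a suitable form. We also use the block technique of Vassilevska Williams and Williams (2018). The proofs are in the appendix.

## 2 Preliminaries

A *rule* has the form $B_1\wedge\dots\wedge B_p\to H$, where $p\ge1$, the $B_i$ and $H$ are atoms, and each variable of $H$ occurs in the body. A *program* $\Pi$ is a finite set of rules. Rules contain no negation and no constants. Constants can be removed beforehand by substituting them for variables in all ways and absorbing them into predicate names.

A *dataset* is a set of facts, which is finite except in some proofs. An *instance* of a rule replaces its variables by constants. It is *violated* in $I$ if $I$ contains its body but not its head, and $I$ is *closed* if no instance is violated. The materialisation $\mathsf{mat}(\Pi,E)$ is the least closed dataset containing $E$. The *explicit facts* $E$ may use every predicate of $\Pi$. We often use the following standard property: if $f$ maps constants to constants, $M$ is closed, and $f(E)\subseteq M$, then $f(\mathsf{mat}(\Pi,E))\subseteq M$.

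For $k\ge3$, a *$k$-program* has at most $k$ variables per rule and only predicates of arity below $k$. With larger arities, the input alone could contain $n^k$ facts. A rule is *wide* if it has exactly $k$ variables.

Running times are for a fixed program on a word RAM. To *maintain the materialisation under insertions* is to start with $E=\emptyset$, receive facts over a given set of $n$ constants, and store $\mathsf{mat}(\Pi,E)$ after each one. We bound the total time, which also bounds the time for computing one materialisation.

The *combinatorial $k$-clique hypothesis* states that no combinatorial algorithm, even a randomised one, detects a $k$-clique in an $n$-vertex graph in time $O(n^{k-\varepsilon})$ for any $\varepsilon>0$ (see Abboud, Fischer, and Shechter 2024). As usual, 'combinatorial' is an informal term that excludes fast matrix multiplication and related algebraic methods.

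## 3 Motivation

On the dataset of all facts, seminaïve evaluation considers all $n^k$ instances of each wide rule. Whether this exponent can be lowered depends on how the rules interact.

**Example 1.** Consider the rule
$$R(x,y)\wedge R(y,z)\to R(x,z).\tag{1}$$
Given a graph with parts $V_1,V_2,V_3$, turn the edges from $V_1$ to $V_2$ and from $V_2$ to $V_3$ into $R$-facts. The graph has a triangle exactly when $R(a,c)$ is derived for some edge $ac$ between $V_1$ and $V_3$. So materialisation is at least as hard as triangle detection.

Now add $R(x,y)\to R(y,x)$. The reduction fails on the five-cycle $a,b,a',b',c$ with $a,a'\in V_1$, $b,b'\in V_2$, and $c\in V_3$. There is no triangle, yet $R(a,c)$ is derived.

**Example 2.** Consider the following 4-program.
$$A(x,z)\wedge B(y,z)\to Q(x,y)\tag{2}$$
$$P(x,y')\wedge P(x',y')\wedge P(x',y)\wedge Q(x,y)\to P(x,y)\tag{3}$$
$$P(x,y)\wedge A(x,z)\wedge B(y,z)\wedge C(x,w)\wedge D(y,w)\to R(z,w)\tag{4}$$
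Every two variables of rule (4) share an atom, and this rule alone detects 4-cliques. With rules (2) and (3), the reduction fails on a 4-clique whose edge $xy$ is replaced by a path $x,y',x',y$.

In Example 1, the failure of the reduction coincides with a well-known fast algorithm. Example 2 axiomatises no equivalence relation. We show that such failures are nevertheless always enough for a faster algorithm.

## 4 Detours

In this section we formalise these failures. A *coloured graph* has vertex colours in $\{1,\dots,k\}$, and adjacent vertices have distinct colours. Let $r$ be a wide rule with variables numbered $x_1,\dots,x_k$, and let $G$ be a coloured graph.

An atom of $r$ can be instantiated on any clique of $G$ whose colours are exactly the indices of the atom's variables: we replace each $x_i$ by the vertex of colour $i$. The empty set counts as a clique. Let $B_r[G]$ be the set of all facts so obtained from body atoms, and $H_r[G]$ the set of those obtained from the head.

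**Definition 1.** A *detour* for $r$ in $\Pi$ is a finite coloured graph $W$ with no $k$-clique such that
$$\mathsf{mat}(\Pi,B_r[W])\cap H_r[W]\neq\emptyset .$$
A $k$-program *has detours* if each of its wide rules has one.

The numbering of the variables is irrelevant, since changing it only permutes colours. If two variables of $r$ share no atom, the head included, then a $k$-clique minus one edge is a detour. Section 3 gives less trivial detours.

### 4.1 Recognising the Hard Programs

Definition 1 does not bound the size of $W$. However, each derivation step involves at most $k$ vertices, which makes the condition decidable.

**Theorem 1.** *Whether a $k$-program $\Pi$ has detours can be decided in time $2^{O(k^2)}|\Pi|^{O(1)}$.*

If a detour is missing, the reduction of Example 1 generalises.

**Theorem 2.** *Suppose that a wide rule of a $k$-program $\Pi$ has no detour. From any $n$-vertex graph one can compute, in time $O(n^{k-1})$, datasets $E$ and $Q$ over $kn$ constants such that the graph has a $k$-clique if and only if $\mathsf{mat}(\Pi,E)\cap Q\ne\emptyset$.*

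### 4.2 Normalising Detours

An arbitrary detour may be hard to find in the data. We therefore show that detours can be assumed to have a simple structure.

**Definition 2.** A possibly infinite coloured graph is *rich* if, for all distinct colours $i$ and $j$, every finite set of vertices with colours outside $\{i,j\}$ has a common neighbour of colour $i$.

**Theorem 3.** *If a $k$-program $\Pi$ has detours, then $H_r[G]\subseteq\mathsf{mat}(\Pi,B_r[G])$ for every wide rule $r$ and every rich graph $G$.*

The proof uses the detours of all wide rules together. It replays in $G$ a derivation from the detour for $r$. Whenever a step cannot be replayed, it recursively uses the detour for the rule applied in that step.

## 5 Materialisation with Detours

We now fix a $k$-program $\Pi$ that has detours. We first build a finite graph that serves as a template, then use it to test whether a growing dataset is closed, and finally compute materialisations from such tests.

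### 5.1 The Template

Start with a clique of *roots* $v_1,\dots,v_k$, where $v_i$ has colour $i$. Cycle forever through the ordered pairs $(i,j)$ of distinct colours. At each step, add a vertex of colour $i$ adjacent to all existing vertices with colours outside $\{i,j\}$. The resulting graph is rich, even if one root is deleted.

Each wide rule $r$ has a variable $x_e$ that is absent from its head. By Theorem 3, the head instantiated on the roots follows from the body facts on the graph without $v_e$. Derivations are finite, so some number $m\ge1$ of added vertices suffices for all wide rules. We can find $m$ by trying successive values.

Name these vertices $z_1,\dots,z_m$ in the *reverse* order of their creation, and let $(i_l,j_l)$ be the pair used for $z_l$. Let $T_l$ be the subgraph induced by the roots and $z_1,\dots,z_l$. Two properties hold.

- **(T1)** For each wide rule $r$, its head instantiated on the roots belongs to $\mathsf{mat}(\Pi,B_r[T_m-v_e])$ for some $e$.
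- **(T2)** Every neighbour of $z_l$ in $T_l$ is a neighbour of $v_{i_l}$, and neither $v_{i_l}$ nor $v_{j_l}$ is adjacent to $z_l$.

For (T2), note that $z_1,\dots,z_{l-1}$ were created after both $z_l$ and $v_{i_l}$, which have the same colour.

### 5.2 Monitoring a Dataset

A *monitor* receives insertions into a dataset $J$ over a set $D$ of $s$ constants, and it reports whether $J$ is closed. It does so by *watching* only some rule instances.

Consider a wide rule $r$, an index $l\le m$, and a tuple $\bar c\in D^{l-1}$. Let $\bar u$ assign a constant to each variable of $r$ other than $x_{i_l}$ and $x_{j_l}$. For $y\in D$, map $z_1,\dots,z_{l-1}$ to $\bar c$, map $z_l$ to $y$, and map each root $v_i$ with $i\notin\{i_l,j_l\}$ to $\bar u(x_i)$. By (T2), this map is defined on all facts of $B_r[T_l]$ that mention $z_l$. The *candidate set* $C(r,l,\bar c,\bar u)$ contains $y$ if the images of all these facts belong to $J$. Candidate sets only grow.

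Let $\delta=2^{-m}$ and $p_l=s^{2^{l-1}\delta-1}$.

**Algorithm 1:** Monitor$(D)$

1. For $l=1,\dots,m$, put each constant of $D$ into $L_l$ independently with probability $p_l$. Call the chosen constants *landmarks*.
2. Watch every rule instance over $D$ that has at most $k-1$ distinct constants that are not landmarks.
3. Initially, and after each insertion, do the following.
   - Update all sets $C(r,l,\bar c,\bar u)$ with $\bar c\in L_1\times\dots\times L_{l-1}$.
   - If $y$ has just entered such a set and the set contains no element of $L_l$, watch the $s$ instances of $r$ that extend $\bar u$ and map $x_{i_l}$ to $y$.
   - Report 'closed' if and only if no watched instance is violated.

Intuitively, we try to embed the template around an applicable instance, using landmarks for $z_1,\dots,z_m$. If this succeeds, the instances from line 2 derive its head. If it fails, some candidate set missed its landmarks. Such sets are small on average, so we can afford to watch their instances directly.

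### 5.3 Computing the Materialisation

The cost bound for a monitor requires insertions that are independent of its landmarks. We therefore use only its reports, which do not depend on them.

Divide the $n$ constants into $\lceil n/g\rceil$ groups of size at most $g=\lceil n^{1/(k+1)}\rceil$. A *block* is the union of a $k$-tuple of groups. Each block has a monitor that receives all facts of $I$ over its constants.

**Algorithm 2:** Insert$(\varphi)$

1. If $\varphi\notin I$, add it to $I$ and pass it, in a fixed order, to the monitors of all blocks that contain its constants.
2. While some block is not reported closed, take the block that has been in this state longest. Find its lexicographically first violated instance by exhaustive search, and add the head as in line 1.

**Theorem 4.** *If a $k$-program has detours, Algorithm 2 maintains its materialisation under insertions. It is always correct, and its expected total time is $O(n^{k-\varepsilon})$ for $\varepsilon=2^{-m}/(k+1)$.*

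Theorems 2 and 4 give the classification.

**Corollary 5.** *Under the combinatorial $k$-clique hypothesis, the following are equivalent for every $k$-program $\Pi$.*

1. *$\Pi$ has detours.*
2. *For some $\varepsilon>0$, a combinatorial algorithm computes $\mathsf{mat}(\Pi,E)$ in expected time $O(n^{k-\varepsilon})$.*
3. *For some $\varepsilon>0$, a combinatorial algorithm maintains $\mathsf{mat}(\Pi,E)$ under insertions in expected total time $O(n^{k-\varepsilon})$.*

A detour remains a detour when rules are added, so $k$-programs with detours are closed under union. Hence, under the hypothesis, modules that separately beat the exponent $k$ combinatorially also beat it together, whatever the recursion between them.

## 6 Programs with Three Variables

We now consider 3-programs, for which sampling can be replaced by connected components. Join two variables of a rule if they share an atom, the head included. If this graph is a forest, standard projections evaluate the rule in near-linear time. It remains to handle the rules $r$ for which it is a triangle.

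Call a pair of colours a *side*. The *frame* of $r$ consists of the sides $\{i,j\}$ such that some body atom contains both $x_i$ and $x_j$. Either the frame has all three sides, or we can number the variables so that its sides are $\{1,2\}$ and $\{2,3\}$ and the head contains $x_1$ and $x_3$.

We maintain a coloured graph with three copies of each constant. On each side $\{i,j\}$ of the frame, its edges are the pairs that satisfy all body atoms with variables among $x_i,x_j$. We arrange the edges into *classes* on a fixed number of levels.

Level 0 has one class containing all edges. The subsequent levels cycle through the sides of the frame. To obtain level $l+1$ using side $e$, relate two edges if they lie in the same class of level $l$, share a vertex, and at least one of them lies on side $e$. The classes of level $l+1$ are the connected components of this relation that contain an edge on side $e$.

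We view each class $C$ of the last level as a graph. For a three-sided frame, we derive $H_r[C]$. For a two-sided frame, we derive the head for all pairs of vertices of $C$ with colours 1 and 3.

**Theorem 6.** *If a 3-program has detours, then a number of levels depending only on the program makes this algorithm correct. It maintains the materialisation under insertions in deterministic total time $O(|I|\log^2|I|)$, where $I$ is the final materialisation.*

By Theorem 2, such a bound for any other 3-program would give triangle detection in time $O(n^2\log^2n)$. This implication holds for all algorithms, combinatorial or not.

## 7 Conclusion

We have given a decidable condition that separates the $k$-programs on which one general algorithm polynomially beats seminaïve evaluation from those that are as hard as $k$-clique. For $k=3$, the programs of the first kind admit near-linear algorithms.

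For larger $k$, our $\varepsilon$ depends on the program and can be tiny, and we make no claim about practical performance. We do not know whether detours always give time $n^{k-1+o(1)}$. We handle deletions only by recomputation. Finally, the hardness result needs explicit facts over arbitrary predicates, and we leave open the classification for restricted inputs.

## References

- Abboud, A.; Fischer, N.; and Shechter, Y. 2024. Faster combinatorial $k$-clique algorithms. arXiv:2401.13502.
- Abboud, A.; Safier, R.; and Wallheimer, N. 2025. Triangle detection in $H$-free graphs. arXiv:2511.17224.
- Abiteboul, S.; Hull, R.; and Vianu, V. 1995. *Foundations of Databases*. Addison-Wesley.
- Alman, J.; Li, B.; Pant, N.; Pratt, K.; and Williams, R. 2026. Finding hypercliques faster than brute force. arXiv:2611.05082.
- Bringmann, K.; Fischer, N.; and Künnemann, M. 2019. A fine-grained analogue of Schaefer's theorem in P: Dichotomy of $\exists^k\forall$-quantified first-order graph properties. In *CCC*.
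- Carmeli, N.; Lutz, C.; and Przybyłko, M. 2026. Let's play tag: Linear time evaluation of conjunctive queries under TGD constraints. arXiv:2603.18709.
- Chatterjee, K.; Choudhary, B.; and Pavlogiannis, A. 2018. Optimal Dyck reachability for data-dependence and alias analysis. In *POPL*.
- Fischer, N. 2026. The hyperclique hypothesis is false. arXiv:2611.03880.
- Girão, A.; Hurley, E.; Illingworth, F.; and Michel, L. 2023. Abundance: Asymmetric graph removal lemmas and integer solutions to linear equations. arXiv:2310.18202.
- Hu, P.; Motik, B.; and Horrocks, I. 2019. Modular materialisation of datalog programs. In *AAAI*. arXiv:1811.02304.
- Kolaitis, P. G., and Vardi, M. Y. 1995. On the expressive power of Datalog: Tools and a case study. *J. Comput. Syst. Sci.* 51(1).
- Koutris, P., and Deep, S. 2023. The fine-grained complexity of CFL reachability. In *POPL*. arXiv:2308.09284.
- Nešetřil, J., and Poljak, S. 1985. On the complexity of the subgraph problem. *Comment. Math. Univ. Carolin.* 26(2).
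- Vassilevska Williams, V., and Williams, R. 2018. Subcubic equivalences between path, matrix, and triangle problems. *J. ACM* 65(5).
- Zhang, X.; Hu, P.; Nenov, Y.; and Horrocks, I. 2023. Enhancing Datalog reasoning with hypertree decompositions. In *IJCAI*.
- Zhao, H.; Deep, S.; Koutris, P.; Roy, S.; and Tannen, V. 2024. Evaluating Datalog over semirings: A grounding-based approach. arXiv:2403.12436.

## A Appendix

Throughout, we write $\mathsf{mat}(E)$ for $\mathsf{mat}(\Pi,E)$.

### A.1 Proof of Theorem 1

Fix a wide rule $r$. A *pattern* is a pair $(\varphi,\Gamma)$, taken up to renaming of constants, where $\varphi$ is a fact and $\Gamma$ is a coloured graph on its constants. It is *realisable* if some finite coloured graph $W$ without a $k$-clique contains $\Gamma$ as an induced subgraph and satisfies $\varphi\in\mathsf{mat}(B_r[W])$. Thus $r$ has a detour exactly when its head, instantiated on a clique, gives a realisable pattern.

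We show that the realisable patterns form the least set closed under two conditions.

1. The set contains each pattern $(\varphi,\Gamma)$ with $\varphi\in B_r[\Gamma]$.
2. Let $\Gamma$ be a coloured graph without a $k$-clique on the constants of a rule instance. If the set contains the patterns that $\Gamma$ induces on all body facts, then it contains the pattern induced on the head.

Every realisable pattern belongs to this least set, by induction on its derivation in $W$. Conversely, the patterns in condition 1 are realised by $\Gamma$ itself, which has fewer than $k$ vertices.

For condition 2, take a realising graph $W_\alpha$ for each body fact $\alpha$. Glue each $W_\alpha$ to $\Gamma$ along the constants of $\alpha$, keeping all other vertices distinct. In the union, $\Gamma$ and all $W_\alpha$ are induced subgraphs. A clique containing a vertex of $W_\alpha$ outside $\Gamma$ lies in $W_\alpha$, and every other clique lies in $\Gamma$. So the union has no $k$-clique. All body facts are derived in it, and hence so is the head.

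Up to renaming, there are $2^{O(k^2)}|\Pi|$ patterns and applications of condition 2. The least set can therefore be computed within the stated time. ∎

### A.2 Proof of Theorem 2

Let $r$ have no detour. Form $W$ with a vertex $(a,i)$ of colour $i$ for each input vertex $a$ and each $i\le k$. Join $(a,i)$ and $(b,j)$ when $i\ne j$ and $ab$ is an edge. Then $W$ has a $k$-clique exactly when the input graph does. Let $E=B_r[W]$ and $Q=H_r[W]$. Both can be computed in time $O(n^{k-1})$, as each atom has fewer than $k$ variables.

A $k$-clique of $W$ gives an instance of $r$ with its body in $E$ and its head in $Q$. If there is no $k$-clique, then $\mathsf{mat}(E)\cap Q=\emptyset$, because $W$ is not a detour. ∎

### A.3 Proof of Theorem 3

We transfer derivations along partial maps, as in existential pebble games (Kolaitis and Vardi 1995). The additional ingredient is an outer induction that handles the maps that cannot be extended.

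A vertex is *universal* if it is adjacent to all vertices of all other colours. Let $U$ be the set of colours $i$ for which $G$ has a universal vertex, and fix such a vertex $u_i$ for each $i\in U$. We use induction on $k-|U|$, simultaneously for all rich graphs, all wide rules, and all numberings of their variables.

Let $M=\mathsf{mat}(B_r[G])$. Let $W$ be a detour for $r$, and let $K$ be a clique of $W$ on which the head of $r$ is derived. A partial map from $W$ to $G$ is *legal* if it

- preserves colours,
- maps adjacent vertices to adjacent vertices, and
- maps each vertex of its domain that lies outside $K$ and has a colour $i\in U$ to $u_i$.

Restrictions of legal maps are legal. So is every colour-preserving map from $K$ onto a clique of $G$. Hence the theorem follows from the next claim.

**Claim 1.** *If $\varphi\in\mathsf{mat}(B_r[W])$ and $\pi$ is a legal map on the constants of $\varphi$, then $\pi(\varphi)\in M$.*

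*Proof.* We use an inner induction on the derivation of $\varphi$. If $\varphi\in B_r[W]$, its constants form a clique, so $\pi(\varphi)\in B_r[G]$. Otherwise, $\varphi$ is the head of an instance of a rule $r'$ whose body facts satisfy the claim. Let $X$ be the set of constants of this instance. Since $|X|\le k$, one of two cases applies.

*Case 1: some colour $j$ is absent from $X$, or $j\in U$ and the only vertex of $X$ with colour $j$ lies outside $K$.*

We extend $\pi$ legally to $X$, one vertex at a time. Let the next vertex have colour $i$. If $i\in U$, map it to $u_i$. Otherwise $i\neq j$, and richness provides a vertex of colour $i$ adjacent to all current images with colours outside $\{i,j\}$. The only possible image of colour $j$ is the universal vertex $u_j$, so this choice is legal.

By the inner hypothesis, the extended map sends all body facts into $M$. As $M$ is closed, $\pi(\varphi)\in M$.

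*Case 2: $X=\{w_1,\dots,w_k\}$, where $w_i$ has colour $i$, and $w_i\in K$ for all $i\in U$.*

Here $r'$ is wide. Number its variables so that the instance maps $x_i$ to $w_i$. Let $F$ be the set of pairs $\{i,j\}$ of distinct colours such that $w_i$ and $w_j$ are not adjacent. This set is nonempty because $W$ has no $k$-clique. None of its pairs is contained in $U$ because $K$ is a clique. In particular, this case cannot occur when $|U|=k$, which settles the base of the outer induction.

Form $G'$ from $G$ in two steps. First, for each $\{i,j\}\in F$, add all edges between colours $i$ and $j$. Second, for each colour occurring in $F$, add a new universal vertex of that colour. The graph $G'$ is rich, and the old universal vertices remain universal. Thus strictly more colours have universal vertices in $G'$ than in $G$.

The constants of $\pi(\varphi)$ form a clique in $G'$: pairs with colours in $F$ are adjacent by construction, and the other pairs are adjacent by legality. The outer hypothesis gives
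$$\pi(\varphi)\in\mathsf{mat}(B_{r'}[G']).$$
This remains true with $G'$ replaced by some finite induced subgraph $N$.

We define a colour-preserving map $f$ from $N$ to $G$. It fixes the old vertices, and we treat the new vertices one at a time. For a new vertex of colour $i$, choose $j$ with $\{i,j\}\in F$. By richness, we can map it to a vertex of $G$ adjacent to all images chosen so far with colours outside $\{i,j\}$. Consequently, $f$ maps every edge of $N$ whose pair of colours is not in $F$ to an edge of $G$.

Consider a fact $\psi\in B_{r'}[N]$, obtained from a body atom $\alpha$ and a clique with vertices $a_i$ of colour $i$. The map $w_i\mapsto f(a_i)$, defined for the variables $x_i$ of $\alpha$, is legal. Indeed, adjacent $w_i,w_j$ have $\{i,j\}\notin F$, and all $w_i$ with $i\in U$ lie in $K$. The inner hypothesis for the body fact corresponding to $\alpha$ gives $f(\psi)\in M$.

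Thus $f(B_{r'}[N])\subseteq M$, and so $\pi(\varphi)=f(\pi(\varphi))\in M$. ∎

### A.4 Proof of Theorem 4

We first analyse a single monitor.

**Claim 2.** *For every choice of landmarks, Algorithm 1 reports 'closed' exactly when $J$ is closed.*

*Proof.* If $J$ is closed, no watched instance is violated. Conversely, suppose that no watched instance is violated, and consider an unwatched instance whose body is in $J$. By line 2, its rule $r$ is wide. Let it map $x_i$ to $a_i$.

We choose $c_l\in L_l$ for $l=1,\dots,m$ so that the map $f$ with $f(v_i)=a_i$ and $f(z_l)=c_l$ sends $B_r[T_l]$ into $J$. This holds for $l=0$.

For the step to $l$, let $\bar c=(c_1,\dots,c_{l-1})$, and let $\bar u$ be the instance's assignment without $x_{i_l}$ and $x_{j_l}$. By (T2), replacing $z_l$ by $v_{i_l}$ in a fact of $B_r[T_l]$ gives a fact of $B_r[T_{l-1}]$. Hence $a_{i_l}\in C(r,l,\bar c,\bar u)$. If this set contained no element of $L_l$, it would have contained none when $a_{i_l}$ entered it, and our instance would be watched. So we can take $c_l$ from its intersection with $L_l$.

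By (T1), the head on the roots has a derivation from $B_r[T_m-v_e]$. Each instance in this derivation uses at most $k-1$ roots, and $f$ maps its other constants to landmarks. Its image is therefore watched by line 2, and is not violated. Induction along the derivation shows that the head of our instance is in $J$. ∎

**Claim 3.** *On a sequence of distinct facts that is independent of the landmarks, Algorithm 1 takes expected total time $O(s^{k-\delta})$.*

*Proof.* Membership of one constant in one candidate set depends on $O(1)$ facts. So does the violation of one watched instance. For each of the $O(s^{k-1})$ possible facts, we keep a list of the memberships and watched instances that depend on it. We also keep a flag for each candidate set recording whether it meets its $L_l$, and a count of violated watched instances. Each potential membership and each act of watching then costs $O(1)$ in total.

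By independence, the expected size of $L_1\times\dots\times L_{l-1}$ is
$$P_l=\prod_{t<l}s^{2^{t-1}\delta}=s^{(2^{l-1}-1)\delta}\le s^{1/2}.$$
The expected number of potential memberships is thus $O(s^{k-1/2})$. There are $O(s^{1/2})$ landmarks in expectation. An instance watched in line 2 contains a landmark or has fewer than $k$ distinct constants, so that line also costs $O(s^{k-1/2})$ in expectation.

Now fix $r$, $l$, $\bar c$, and $\bar u$. Order the eventual elements of the candidate set by time of entry, breaking ties in a fixed way. This order does not depend on the landmarks. Only elements preceding the first member of $L_l$ cause instances to be watched, and their expected number is at most $1/p_l$. Moreover, whether $\bar c\in L_1\times\dots\times L_{l-1}$ is independent of $L_l$. For given $r$ and $l$, the expected number of instances watched in line 3 is therefore at most
$$P_l\cdot s^{k-2}\cdot p_l^{-1}\cdot s=s^{k-\delta}.$$
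Since $\delta\le1/2$, the claim follows. ∎

We now turn to Algorithm 2. Every rule instance lies in some block. By Claim 2, the loop stops exactly when $I$ is closed. It adds only consequences of $I$, so at that point $I=\mathsf{mat}(E)$.

Claim 2 also shows that the reports do not depend on the landmarks. Neither, then, does the sequence of facts added to $I$, so Claim 3 applies to every monitor.

There are $O((n/g)^k)$ blocks, each with at most $kg$ constants. Each monitor registers in advance for its $O(g^{k-1})$ possible facts, and the blocks that are not closed are kept in a linked list. Each exhaustive search costs $O(g^k)$ and adds one of $O(n^{k-1})$ possible facts. The expected total time is
$$O\big((n/g)^k g^{k-\delta}+n^{k-1}g^k\big)=O\big(n^{k-\delta/(k+1)}\big).\qquad∎$$

### A.5 Proof of Theorem 6

Let $k=3$. Let $S$ have vertices $(i,b)$ of colour $i$, for $i\in\{1,2,3\}$ and $b\in\{0,1\}$. Join $(i,b)$ to $(i+1,b')$ when $b\ge b'$, and add all edges between colours 1 and 3. Each colour class has a common neighbour in each other colour, so $S$ is rich. Note that $(1,0)$ and $(3,1)$ have no common neighbour.

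**Claim 4.** *Let $r$ be wide with head variables $x_1,x_3$, and let $G$ contain all edges between colours 1 and 3. Let $y_0,\dots,y_t$ have colour 2, and suppose that consecutive ones have common neighbours of both colours 1 and 3. If $a$ of colour 1 is adjacent to $y_0$, and $a'$ of colour 3 is adjacent to $y_t$, then the head on $\{a,a'\}$ belongs to $\mathsf{mat}(B_r[G])$.*

*Proof.* Let $\Lambda_t$ have vertices $p_0,\dots,p_t$ of colour 1, $y_0,\dots,y_t$ of colour 2, and $q_1,\dots,q_{t+1}$ of colour 3. Join $p_i$ and $q_i$ to $y_{i-1}$ and $y_i$ wherever these exist, and add all edges between colours 1 and 3. This graph maps to $G$ with $p_0\mapsto a$ and $q_{t+1}\mapsto a'$. So it suffices to derive the head on $\{p_0,q_{t+1}\}$ from $B_r[\Lambda_t]$. We use induction on $t$. The graph $\Lambda_0$ is a triangle, so the base case holds.

For the step, put $p_0$ into *part* 1, $q_{t+1}$ into part 3, and all other vertices of $\Lambda_t$ into part 2. To *lift* a fact, choose a clique of $S$ whose colours are the parts of the fact's constants. Then replace each constant $c$ of part $i$ by $(c,b)$, where $(i,b)$ is in the clique.

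For any rule instance over $\Lambda_t$, all lifts of its head follow from the lifts of its body facts. If its constants lie in three distinct parts, this is Theorem 3 for $S$. Otherwise, the clique used for the head extends by richness to a clique on the at most two parts of the instance, and we lift the whole instance along it. Hence the head on $\{(p_0,0),(q_{t+1},1)\}$ follows from the lifts of $B_r[\Lambda_t]$.

Now map
$$(p_i,b)\mapsto p_{i+b},\qquad (y_i,b)\mapsto y_{i+b},\qquad (q_i,b)\mapsto q_{i+b}.$$
This sends the lifts of $B_r[\Lambda_t]$ into $B_r[\Lambda_{t+1}]$. Indeed, edges inside part 2 are shifted by $b$, and all edges between colours 1 and 3 are present. The two remaining edges become $p_by_{b'}$ and $y_{t+b}q_{t+1+b'}$ with $b\ge b'$, which are edges of $\Lambda_{t+1}$. The derived head is sent to the head on $\{p_0,q_{t+2}\}$. ∎

In the next claim, a frame is any set of two or three sides, and it need not be the frame of the rule considered. A *tower* of height $h$ for a frame is a sequence of coloured graphs $G_0\supseteq\dots\supseteq G_h$ with edges only on the sides of the frame. We require that, for each $d<h$ and each side $e$ of the frame, some nonempty connected set of edges of $G_d$ on side $e$ covers all vertices of $G_{d+1}$ with colours in $e$. We write $G^+$ for $G$ with all edges added on the side outside the frame, if there is one.

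**Claim 5.** *Let $r$ be wide. Consider the three-sided frame or, if the head variables of $r$ are $x_1,x_3$, the frame with sides $\{1,2\},\{2,3\}$. There is an $h$ such that $H_r[G_h^+]\subseteq\mathsf{mat}(B_r[G_0^+])$ for every tower of height $h$.*

*Proof.* We prove the two-sided case for all rules first, and then the three-sided case. The arguments are presented together.

In the two-sided case, let $W=S$ and $K=\{(1,0),(3,1)\}$. The head on $K$ follows from $B_r[W]$ by Theorem 3. In the three-sided case, let $W$ be a detour for $r$ that derives the head on a clique $K$.

Two vertices of a graph are *linked* if they are adjacent on a side of the frame. In the two-sided case, vertices of colours 1 and 3 with a common neighbour are also linked. A partial map from $W$ to $G_d$ is *$d$-legal* if it preserves colours and links. Such a map is also $d'$-legal for $d'\le d$. Every vertex of $G_{d+2}$ is linked in $G_d$ to a vertex of each other colour. Every graph of a tower except possibly the last contains all three colours.

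Let $M=\mathsf{mat}(B_r[G_0^+])$. We prove the following by induction on derivations: for each $\varphi\in\mathsf{mat}(B_r[W])$ there is a $d$ such that, in every tower of height at least $d$, each $d$-legal map $\pi$ on the constants of $\varphi$ satisfies $\pi(\varphi)\in M$. This implies the claim, since each colour-preserving map from $K$ onto a clique of $G_d^+$ is $d$-legal.

For $\varphi\in B_r[W]$, take $d=0$. Otherwise, let $\varphi$ be the head of an instance of $r'$ whose body facts satisfy the statement with $d$. Let $X$ be the constants of the instance and $Y$ those of $\varphi$.

*Case 1: no vertex of $X$ is linked to two distinct, unlinked vertices of $Y$.*

Every $(d+6)$-legal map on $Y$ extends to a $d$-legal map on $X$, which gives $\pi(\varphi)\in M$. To see this, suppose first that the links on $X$ form a forest. We can then add the missing vertices in an order in which each is linked to at most one earlier vertex. Each addition costs at most two levels of the tower. If the links form a triangle, the frame is two-sided, since a detour has no triangle. We map two vertices as before and complete their images to a path with colours 1, 2, 3.

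In the remaining cases, $Y=\{u,u'\}$ is unlinked and the third vertex $w$ is linked to both. In particular, $r'$ is wide.

*Case 2: the frame is three-sided, and $u,u'$ have distinct colours.*

Number the variables of $r'$ by the colours of their values. Remove the edges between the colours of $u$ and $u'$ from $G_d,G_{d+1},\dots$, obtaining a two-sided tower $G'_0,G'_1,\dots$. The induction hypothesis gives $B_{r'}[(G'_0)^+]\subseteq M$. The two-sided case of the claim, with colours renamed, gives a height $h'$ for $r'$. Then $\pi(\varphi)\in M$ for every $(d+h')$-legal $\pi$.

*Case 3: all other situations.*

If the frame is three-sided, $u$ and $u'$ have the same colour, which we call $c$. If it is two-sided, their colours are both smaller or both larger than that of $w$, since otherwise $w$ would link them. We then let $c$ be the colour next to that of $w$ in this direction.

Let $\pi$ be $(d+4)$-legal. In $G_{d+2}$, choose vertices of the colour of $w$ linked to $\pi(u)$ and $\pi(u')$, respectively. They are connected by a path in $G_{d+1}$ alternating between that colour and $c$. Let $y_0,\dots,y_t$ be its vertices of the colour of $w$.

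Consecutive $y_i$ have a common neighbour of colour $c$ in $G_{d+1}$. That vertex, or one of its neighbours in $G_d$, has the colour of $u$ and is linked to both in $G_d$. The same holds for $u'$.

Form a graph $L$ whose colour classes 1, 2, 3 are disjoint copies of the classes of $G_d$ with the colours of $u,w,u'$. Its edges on sides $\{1,2\}$ and $\{2,3\}$ are the links of $G_d$, and it has all edges on side $\{1,3\}$. Number the variables of $r'$ in the order $u,w,u'$. By the induction hypothesis, mapping the copies back sends $B_{r'}[L]$ into $M$. Claim 4 applied to $L$ gives $\pi(\varphi)\in M$. ∎

**Correctness.** Take $h$ from Claim 5 for a rule and its own frame, and use levels $0,\dots,3h$.

In a class formed using side $e$, the edges on side $e$ are connected and cover all vertices with colours in $e$. This is because every other edge has exactly one endpoint with a colour in $e$, and is related only to edges on side $e$ at that endpoint. Any three consecutive levels after level 0 use every side of the frame. Hence the classes at levels $0,3,\dots,3h$ that contain a given final class form a tower. By Claim 5, all facts derived by the algorithm are consequences of the current facts.

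Conversely, any two edges of an applicable instance share a vertex, and the instance has an edge on each side of the frame. Its edges therefore stay in one class at every level, so its head is derived. Feeding all derived facts back as insertions yields the materialisation.

**Running time.** We use balanced search trees as dictionaries. Each edge needs a binary fact of $I$ and depends on $O(1)$ facts. So there are $N=O(|I|)$ potential edges, which are easily tracked. By induction on levels, classes only grow and merge.

Each class has a label, and a merge relabels the smaller class. Labels are never reused. Thus each edge receives $O(\log N)$ labels per level. Whenever an edge receives a label $\lambda$ at level $l$, we put it into the buckets $(\lambda,v)$ for both endpoints $v$. The first edge in a bucket that lies on the side used for level $l+1$ becomes its *pivot* and enters that level. All other edges of the bucket, earlier or later, are merged with the pivot there. Buckets with obsolete labels are harmless, since their edges remain in one class. All this takes $O(N\log N)$ dictionary operations.

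For a three-sided frame, each edge entering the last level yields $O(1)$ heads. For a two-sided frame, we store the vertices of colours 1 and 3 of each final class. Once all levels have been updated for an insertion, each vertex that is new to a label is paired with the stored vertices of the opposite colour.

At these moments, a pair of vertices of colours 1 and 3 lies in at most one class of each level. Indeed, splitting a class using side $\{1,2\}$ leaves the first vertex in at most one subclass, and using side $\{2,3\}$ does so for the second. A pair is therefore generated again only when its class changes label, which at least doubles the size of that class. Each pair corresponds to a distinct fact of $I$, so $O(|I|\log N)$ pairs are generated.

Finally, consider a rule whose variable graph is a forest. Repeatedly project away a non-head variable with at most one neighbour, using an auxiliary predicate of arity at most one. The resulting rules have at most two variables. If such a rule has at most one variable, or a body atom contains both, we track its $O(|I|)$ potential instances directly. Otherwise, its head contains both variables and its body is a product of two growing sets, so each new pair yields a distinct fact of $I$. These rules need $O(|I|)$ dictionary operations.

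The total time is $O(|I|\log^2|I|)$. ∎
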